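# A Short Correctness Proof for Hierarchical A* Lightest Derivation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study HA\*LD, the algorithm of Felzenszwalb and McAllester that searches all levels of an abstraction hierarchy with one priority queue. We give a short proof of their correctness theorem in its original setting, a fixed hierarchy of finite sets of additive rules with non-negative weights. The rules may be cyclic, weights may be zero and ties may be broken arbitrarily.

The proof follows one tree through the levels of the hierarchy. This gives a list of inferences, and cutting the tree at a node shows that none of their priorities exceeds the weight of the tree. The argument needs no monotonicity lemma and no appeal to Knuth's algorithm.

## 1. Introduction

In a lightest derivation problem, weighted rules build statements from other statements, and we want the cheapest way to build a goal. Shortest paths and weighted parsing are familiar cases. Knuth (1977) extended Dijkstra's algorithm to such problems, and Klein and Manning (2003) used A\* heuristics for parsing. Felzenszwalb and McAllester (2007) gave a general form of A\* for derivations, together with a hierarchical version, HA\*LD, in which each level of abstraction supplies heuristic values to the level below.

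What makes HA\*LD harder to analyze than A\* is that the heuristic values are computed by the same search that uses them. An inference may have to wait for such a value, and one must show that it never waits too long. The main theorem of Felzenszwalb and McAllester (their Theorem 5) shows this for hierarchies of additive rules with non-negative weights. It consists of three invariants, which imply that the computed weights are optimal and bound the number of expansions.

Pauls and Klein (2009) later applied the algorithm to parsing, and then gave a variant whose heuristics mix scores from different levels (Pauls & Klein, 2010). We are not aware of a later simplification of the proof, so we take the original as our point of comparison.

Here we prove all three invariants from the definitions. To show that a statement is reached on time, we take a tree that accounts for its priority and sweep up and down this same tree at successive levels, starting from the most abstract one. Every priority met along the way is a sum of lower bounds on disjoint parts of the tree, so it is at most the weight of the tree.

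We then look at the first inference in the sweep that the algorithm has not completed. This step is the classical argument of Hart, Nilsson, and Raphael (1968) about the first open node on a path. The idea of bounding best-first search by the largest priority along a path was developed by Dechter and Pearl (1985).

### 1.1 Overview

Section 2 defines derivations, contexts and abstractions. Section 3 recalls the algorithm. The whole proof is in Section 4, followed by an example. Section 5 compares it with the original proof, and Section 6 concludes.

## 2. Lightest Derivation Problems

The setting in this section and the next is that of Felzenszwalb and McAllester (2007).

A problem has a set of statements $\Sigma$, a statement $\mathit{goal}\in\Sigma$ and a set $R$ of rules $A_1,\ldots,A_n\to_v C$. Such a rule has antecedents $A_i$, conclusion $C$ and weight $v\ge 0$. We allow $n=0$.

A *derivation* of $C$ is a finite tree whose root carries a rule $A_1,\ldots,A_n\to_v C$ and whose $n$ subtrees are derivations of $A_1,\ldots,A_n$. A *context* for $C$ is a tree of the same kind for $\mathit{goal}$, except that it has one hole where a derivation of $C$ belongs. In particular, the empty tree is a context for $\mathit{goal}$.

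The weight of a tree is the sum of the rule weights over its nodes. We write $\ell(C)$ for the infimum of the weights of derivations of $C$, and $\ell(\mathit{context}(C))$ for the infimum of the weights of contexts for $C$. The infimum of the empty set is $\infty$.

### 2.1 Abstractions

A *hierarchy* consists of problems $(\Sigma_k,R_k)$ for $0\le k<m$, with disjoint sets of statements and finite sets of rules, and a top level $\Sigma_m=\{\bot\}$. A map $\mathit{abs}$ takes $\Sigma_k$ to $\Sigma_{k+1}$. The goals are $\mathit{goal}_0=\mathit{goal}$ and $\mathit{goal}_{k+1}=\mathit{abs}(\mathit{goal}_k)$. For $k<m-1$, each rule $A_1,\ldots,A_n\to_v C$ in $R_k$ must have an image

$$\mathit{abs}(A_1),\ldots,\mathit{abs}(A_n)\to_{v'}\mathit{abs}(C)\quad\text{in } R_{k+1},\text{ with } v'\le v.$$

For the analysis only, we give the top level a rule $\bot,\ldots,\bot\to_0\bot$ for every number $n\ge0$ of antecedents. Then the rules of $R_{m-1}$ have images too, and $\ell(\bot)=\ell(\mathit{context}(\bot))=0$, which is the original convention. Values of $\ell$ always refer to the level of the statement in question.

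Fix one image for each rule below the top level. If all rules in a tree have level at most $j$, we *lift* the tree to level $j$ by replacing each rule with its image repeatedly until it has level $j$. Lifting takes derivations to derivations and contexts to contexts, and it does not increase the weight of any node.

## 3. Hierarchical A* Lightest Derivation

A *generalized statement* $\Phi$ is a statement $C$ of any level, or an expression $\mathit{context}(C)$. The algorithm assigns weights to generalized statements using the set $\mathcal H$ of prioritized rules below.

| Rule | Antecedents | Conclusion | Priority |
|---|---|---|---|
| START1 | none | $\bot=0$ | $0$ |
| START2 | none | $\mathit{context}(\bot)=0$ | $0$ |
| BASE | $\mathit{goal}_k=w$ | $\mathit{context}(\mathit{goal}_k)=0$ | $w$ |
| UP | $\mathit{context}(\mathit{abs}(C))=w_c$, $A_1=w_1,\ldots,A_n=w_n$ | $C=s$ | $s+w_c$ |
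| DOWN | $\mathit{context}(C)=w_c$, $A_1=w_1,\ldots,A_n=w_n$ | $\mathit{context}(A_i)=s+w_c-w_i$ | $s+w_c$ |

Each level $k<m$ has one BASE rule. Each rule $A_1,\ldots,A_n\to_v C$ of such a level has one UP rule and $n$ DOWN rules, one for each $i$. In these, $s=v+w_1+\cdots+w_n$.

The algorithm keeps a set $\mathcal S$ of assignments $(\Phi=w)$ and a priority queue $\mathcal Q$. A rule *fires* once, as soon as all of its antecedents have weights in $\mathcal S$. It then puts its conclusion into $\mathcal Q$ with the weight and priority shown. At the start $\mathcal S$ is empty and the two START rules have fired.

Each iteration removes an item $(\Phi=w)$ of least priority from $\mathcal Q$. If $\Phi$ already has a weight in $\mathcal S$, the item is discarded. Otherwise $\Phi$ is *expanded*: the item joins $\mathcal S$ and the newly enabled rules fire. We write $p(\mathcal Q)$ for the least priority in the queue, with $p(\mathcal Q)=\infty$ when it is empty.

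The heuristic values are $h(\bot)=0$ and

$$h(C)=\ell(\mathit{context}(\mathit{abs}(C)))\ \text{ for } C\ne\bot,\qquad h(\mathit{context}(C))=\ell(C).$$

The *intrinsic priority* of $\Phi$ is $p(\Phi)=\ell(\Phi)+h(\Phi)$.

## 4. Correctness

Define the *nominal priority* of a rule in $\mathcal H$ to be its priority when each antecedent $\Psi$ has weight $\ell(\Psi)$. The following lemma concerns only the rules and does not refer to their execution.

**Lemma 1 (Sweep).** *If $p(\Phi)<q\le\infty$, there is a finite list of rules from $\mathcal H$, one of which concludes $\Phi$, such that*

*(a) every antecedent of a listed rule is the conclusion of an earlier one;*

*(b) every listed rule has nominal priority less than $q$.*

*Proof.* If $\Phi$ is $\bot$ or $\mathit{context}(\bot)$, the START rules suffice. Otherwise $\Phi$ is $C$ or $\mathit{context}(C)$ for some $C$ of level $k<m$. Put $C'=\mathit{abs}(C)$ in the first case and $C'=C$ in the second, and let $k'$ be the level of $C'$. Then

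$$\ell(C)+\ell(\mathit{context}(C'))=p(\Phi)<q.$$

So we can place a derivation $D$ of $C$ in the hole of a context for $C'$ and obtain a tree $T$ of weight $W<q$. This tree may mix two levels, but its lift to any level $j\ge k'$ is a derivation of $\mathit{goal}_j$. For a node $x$, let $x_j$ be the conclusion of its rule lifted to level $j$. The UP and DOWN rules of $x$ at level $j$ are those of this lifted rule.

Begin the list with the START rules. Then, in rounds $j=m-1,\ldots,k'$ (there are none if $k'=m$), append

1. the level $j$ UP rules of the nodes of $T$, children before parents;
2. the level $j$ BASE rule;
3. the level $j$ DOWN rules of the nodes of $T$, parents before children.

End with the level $k$ UP rules of the nodes of $D$, children before parents.

Round $j$ concludes $x_j$ and $\mathit{context}(x_j)$ for every node $x$, and the START rules do the same for $j=m$. The list therefore concludes both $\mathit{context}(C')$ and $C$, one of which is $\Phi$.

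For (a), the UP rule of $x$ at level $j$ needs $\mathit{context}(x_{j+1})$, which comes from the level above, and $y_j$ for the children $y$ of $x$. The BASE rule needs the conclusion of the root's UP rule. A DOWN rule of $x$ needs the same statements $y_j$, and also $\mathit{context}(x_j)$, which comes from BASE or from a DOWN rule of the parent. All of these appear earlier.

For (b), a listed UP or DOWN rule of $x$ at level $j$ has nominal priority

$$v\;+\sum_{y\text{ child of }x}\ell(y_j)\;+\;\ell(\mathit{context}(x_{j'})).\tag{1}$$

Here $v$ is the weight of the lifted rule, $j'=j+1$ for UP and $j'=j$ for DOWN. In both cases $j'\ge k'$. Cut $T$ into the node $x$, the subtrees at its children, and the remainder. The node weighs at least $v$. The subtree at $y$ lifts to a derivation of $y_j$, and the remainder lifts to a context for $x_{j'}$. Each term of (1) is thus at most the weight of its own piece, and the sum is at most $W$. The remaining nominal priorities are $\ell(\mathit{goal}_j)\le W$ for BASE and $0\le W$ for START. ∎

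**Theorem 2** (Felzenszwalb & McAllester, 2007). *For any hierarchy as in Section 2.1, the following hold at the start of the execution of $\mathcal H$ and after every iteration.*

1. *Every $(\Phi=w)$ in $\mathcal S$ has $w=\ell(\Phi)$.*
2. *Every $(\Phi=w)$ in $\mathcal Q$ has priority $w+h(\Phi)$.*
3. *$\mathcal S$ contains $(\Phi=\ell(\Phi))$ whenever $p(\Phi)<p(\mathcal Q)$.*

*Proof.* Invariant 1 holds at the start, when $\mathcal S$ is empty. Assume it holds in the current state. We deduce invariants 2 and 3 in this state, and then invariant 1 in the next.

Since $\mathcal S$ only grows, every rule fired so far used the weights $\ell$ for its antecedents and had its nominal priority. In the table, the priority minus the weight of the conclusion is $0$ for START, $w$ for BASE, $w_c$ for UP and $w_i$ for DOWN. With the weights $\ell$, this difference is by definition the heuristic value of the conclusion. This is invariant 2.

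Suppose that $p(\Phi)<p(\mathcal Q)$ but $\Phi$ has no weight in $\mathcal S$. Apply Lemma 1 with $q=p(\mathcal Q)$, and take the first listed rule whose conclusion has no weight in $\mathcal S$. By (a) this rule has fired. Its item is still in $\mathcal Q$, because removing it would have left its conclusion with a weight in $\mathcal S$. By (b) the item has priority less than $p(\mathcal Q)$, a contradiction. Together with invariant 1, this gives invariant 3.

Finally, suppose the next iteration adds $(\Phi=w)$ to $\mathcal S$. As $\Phi$ has no weight yet, invariants 2 and 3 give

$$w+h(\Phi)=p(\mathcal Q)\le \ell(\Phi)+h(\Phi).$$

Queued priorities are finite, so we may cancel $h(\Phi)$ to get $w\le\ell(\Phi)$. Conversely, every weight the algorithm produces is the weight of an actual derivation or context. Indeed, UP joins derivations under a rule, DOWN extends a context by a rule and derivations of all but one of its antecedents, and the other rules describe an empty context or the derivation $\to_0\bot$. Hence $w\ge\ell(\Phi)$, and invariant 1 is preserved. ∎

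The known guarantees for HA\*LD follow. When $\Phi$ is expanded we have $p(\mathcal Q)=p(\Phi)$, so by invariant 3 expansions occur in non-decreasing order of intrinsic priority. Each of the finitely many rules fires at most once, so the queue eventually empties. By then every $\Phi$ with $p(\Phi)<\infty$ has received its optimal weight. This includes $\mathit{goal}$ if it is derivable, since $h(\mathit{goal})=0$.

Let $K$ count the statements $C$ of levels $0,\ldots,m$ with $p(C)\le\ell(\mathit{goal})$. Everything expanded up to and including $\mathit{goal}$ has intrinsic priority at most $\ell(\mathit{goal})$. Lifting contexts shows that $p(C)\le p(\mathit{context}(C))$. So a derivable goal is reached within $2K$ expansions.

### 4.1 Example

Take $m=2$ and

$$R_0=\{\ \to_2 A;\quad A,A\to_1 B;\quad \to_9 B';\quad B'\to_1\mathit{goal}_0\ \},$$

$$R_1=\{\ \to_1 X;\quad X,X\to_1 Y;\quad \to_9 Y;\quad Y\to_1\mathit{goal}_1\ \},$$

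with $\mathit{abs}(A)=X$ and $\mathit{abs}(B)=\mathit{abs}(B')=Y$.

The statement $B$ has no context at its own level. The tree $T$ for $\Phi=B$ places the derivation of $B$, of weight 5, under the abstract rule $Y\to_1\mathit{goal}_1$. Its weight is $W=p(B)=6$. After the START rules, and omitting repeated conclusions, the list is as follows.

| Rule | UP | UP | UP | BASE | DOWN | DOWN | UP | UP |
|---|---|---|---|---|---|---|---|---|
| Conclusion | $X$ | $Y$ | $\mathit{goal}_1$ | $\mathit{context}(\mathit{goal}_1)$ | $\mathit{context}(Y)$ | $\mathit{context}(X)$ | $A$ | $B$ |
| Nominal priority | 1 | 3 | 4 | 4 | 4 | 4 | 5 | 6 |

Until $B$ is expanded, some rule of the list has an item waiting in the queue. Nothing of priority greater than 6 can be removed before then.

## 5. Comparison with the Original Proof

Our steps for invariants 1 and 2 are essentially those of Felzenszwalb and McAllester (2007). They also observe that abstraction maps trees to trees of no greater weight, and they use the first-open-node argument for their non-hierarchical algorithm. The difference lies in invariant 3, which takes up most of their proof.

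They work backward from a statement to the antecedents of an optimal rule, and must show that each antecedent again has intrinsic priority below $p(\mathcal Q)$. This takes three ingredients.

- **A monotonicity lemma.** Part (b) of their Lemma 4 compares the priority of a rule with the intrinsic priorities of its antecedents. It treats five kinds of antecedent, two of them with a separate case for the top level.
- **Optimal trees.** Knuth's algorithm is invoked to show that lightest derivations exist, both for $R_k$ and for an auxiliary system of context rules. The proof also uses the optimality of their subtrees.
- **Nested inductions.** Inside the induction on iterations is an induction on levels, and inside that are two structural inductions, one for derivations and one for contexts.

Our list is ordered in the same way as those inductions, but it keeps one tree fixed throughout. The bound $W$ then holds for the whole list at once, by the cut in (1), and no inequality has to be passed from a conclusion to its antecedents. The first two ingredients are not needed: we never estimate the intrinsic priority of an antecedent, and neither $T$ nor its lifts have to be optimal. Of the third, only the check that the list is in a valid order remains.

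The proofs of Lemma 1 and Theorem 2 also do not use the original requirement that $\mathit{abs}$ be onto. Finiteness of the rule sets serves only to ensure that the execution is well defined and terminates.

## 6. Conclusion

For additive rules with non-negative weights, a tree of weight $W$ that accounts for a statement also supplies, through its lifts, a complete sequence of HA\*LD inferences leading to that statement at priorities no greater than $W$. This sequence plays the role of a path in the analysis of A\*, and the correctness of the hierarchical algorithm then follows by the classical argument.
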